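# Generalized Nash equilibrium seeking with biased agents: the margin around potential games is exponentially small

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study relaxed forward-backward equilibrium seeking under partial-decision information when agents weigh their neighbours' messages by an unknown, variable susceptibility. The pseudogradient is the gradient of a strongly convex potential with condition number $\chi$, plus a residual with relative Lipschitz constant $\varepsilon$. With $n$ box-constrained decisions and affine coupling constraints, we prove that $\varepsilon\le(56\chi)^{-2n-4}$ guarantees convergence, for suitably small steps, under all susceptibilities with a given positive lower bound. The exponential dependence is unavoidable. For every $\chi>1$ and all large $N$, there are an $N$-agent quadratic game with $\varepsilon\le e^{-b(\chi)N}$, $b(\chi)>0$, and smooth positive susceptibilities that trap the iterates near a cycle for all sufficiently small steps. For scalar decisions, the same exponential law governs the existence of a continuous best-response potential.**

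## I. Introduction

Generalized Nash equilibrium problems (GNEPs) describe selfish agents coupled through their costs and constraints [2]. Under partial-decision information, each agent estimates the decisions it cannot observe and compares these estimates with those of its neighbours. If the comparison is a Laplacian averaging, strong monotonicity of the game suffices to compute a generalized Nash equilibrium (GNE) [3], [4].

Franci, Fabiani and Zino [1] asked whether this remains true when agents process information with a bias. Following [5], they multiply the Laplacian by a state-dependent diagonal *susceptibility* matrix, and they state convergence in every strongly monotone game [1, Th. 1]. Their argument uses cocoercivity of the biased Laplacian, which fails even for constant susceptibilities (see §VI). A constant, known imbalance can be compensated through a Perron eigenvector [6], but a bias is in general neither constant nor known. It thus remains to understand in which games biases are harmless.

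We will see that a bias lets each decision move at its own variable speed. Potential games [7], such as the Nash–Cournot model tested in [1], are insensitive to this. An exact potential is however an idealization, and what matters is how large a deviation from it can be tolerated.

The available results do not settle this question. In finite near-potential games, learning dynamics approach approximate equilibria [8]. Linear relaxation converges in arbitrary order under exact symmetry and positive definiteness [9], or under generalized diagonal dominance [10]. For the cyclic order, the dimension affects the worst-case rate only logarithmically [11], which might suggest a generous margin.

We show that the margin is positive but exponentially small in the number of agents, however close the potential is to being perfectly conditioned. Our contribution is three-fold.

- First, we prove that a residual of relative size $(56\chi)^{-2n-4}$ is tolerated under all susceptibilities in $[\sigma,1]$. This covers nonlinear games with box and affine coupling constraints. The primal step must be small, and the dual step smaller still (Theorem 1).
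- Second, for every $\chi>1$ and large $N$, we construct a quadratic game in which a residual of size $e^{-b(\chi)N}$ and a smooth positive susceptibility prevent convergence (Theorem 2). In particular, [1, Th. 1] is false.
- Third, for scalar decisions, we show that the same two bounds govern the existence of a continuous best-response potential in the sense of [12] (Corollary 1). The phenomenon therefore belongs to the games, and not only to the algorithm.

For fixed $\chi>1$ and scalar decisions, the margin is thus $e^{-\Theta(N)}$. The constants in the two exponents do not match. The smallest susceptibility in the counterexample depends on $N$, and we do not estimate it.

Some of our tools have precedents. Lemma 1 is a classical device from distributed optimization [13]. Bounds on displacement by dissipated energy are known for products of orthogonal projections [14], [15], and Step 1 of Proposition 1 is in that spirit. Step 3 is a refinement argument in the style of Young [16]. Almost lossless motion also underlies the divergent products of projections in [17], which are infinite-dimensional. To the best of our knowledge, the two bounds on the margin and the construction in §V are new.

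*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and the subscript $l$ denotes a scalar entry. For an index set $\mathcal S$, $I_{\mathcal S}$ is the diagonal matrix with ones on $\mathcal S$ and zeros elsewhere. The projection onto a closed convex set $\Omega$ is $\mathrm{proj}_\Omega$, and $\mathrm N_\Omega$ is its normal cone. A weighted graph has Laplacian $L$ and largest degree $d_{\max}$, and $L_n:=L\otimes I_n$.

## II. Problem formulation

Each agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, solves

$$\min_{x_i\in\Omega_i}J_i(x_i,x_{-i})\quad\text{s.t.}\quad Cx\le d, \tag{1}$$

where $x=\mathrm{col}(x_i)\in\Omega:=\prod_i\Omega_i\subset\mathbb R^n$ and $C=[C_1\cdots C_N]\in\mathbb R^{m\times n}$. The pseudogradient is $F:=\mathrm{col}(\nabla_{x_i}J_i)$.

*Standing Assumption 1:* Each $\Omega_i$ is a compact box, each $J_i(\cdot,x_{-i})$ is convex and $\mathcal C^1$, and $\mathcal X:=\{x\in\Omega\mid Cx\le d\}$ is nonempty. The communication graph is undirected and connected. □

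*Definition 1:* Let $\chi\ge1$ and $0\le\varepsilon\le1/2$. The game is *$(\chi,\varepsilon)$-near-potential* if $F=\nabla P+E$ on $\Omega$ and, for some $\eta>0$, the map $\nabla P$ is $\eta$-strongly monotone and $\chi\eta$-Lipschitz, while $E$ is $\varepsilon\eta$-Lipschitz. □

In this case $F$ is $\eta/2$-strongly monotone and $2\chi\eta$-Lipschitz. Hence there is a unique variational GNE (v-GNE), namely the solution $x^*$ of $0\in F(x^*)+\mathrm N_{\mathcal X}(x^*)$.

Agent $i$ keeps an estimate $\hat x_i\in\mathbb R^n$ whose $i$-th block is $x_i$, a multiplier $\lambda_i\in\mathbb R^m_{\ge0}$ and an auxiliary variable $z_i\in\mathbb R^m$. We stack them in $\omega=\mathrm{col}(\hat x,z,\lambda)$, with relaxed copy $\bar\omega=\mathrm{col}(\bar y,\bar z,\bar\lambda)$. Let $\mathcal R$ be the selection matrix with $\mathcal R\hat x=x$. Set $F_p(\hat x)=\mathrm{col}(\nabla_{x_i}J_i(\hat x_i))$, $\mathbf C=\mathrm{diag}(C_i)$ and $\mathbf d=\mathbf 1_N\otimes d/N$. With steps common to all agents, the relaxed forward-backward scheme of [1, Alg. 1], which builds on [18], reads

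$$\begin{aligned}
\bar\omega^k&=(1-\delta)\omega^k+\delta\bar\omega^{k-1},\\
v^k&=\bar y^k-\kappa A^kL_n\hat x^k,\qquad g^k=F_p(\hat x^k)+\mathbf C^\top\lambda^k,\\
\Delta^k&=\mathrm{proj}_\Omega(\mathcal Rv^k-\alpha g^k)-\mathcal Rv^k,\\
\hat x^{k+1}&=v^k+\mathcal R^\top\Delta^k,\qquad z^{k+1}=\bar z^k+\tau L_m\lambda^k,\\
\lambda^{k+1}&=\mathrm{proj}_{\ge0}\big(\bar\lambda^k+\tau(\mathbf Cx^k-\mathbf d-L_m\lambda^k-L_mz^k)\big),
\end{aligned}\tag{2}$$

with $\hat x^0,\bar y^{-1}\in\Omega^N$. The consensus gain of [1] is $c=\kappa/\alpha$. The matrix $A^k$ is diagonal, and its entry $a^k_{il}$ is the susceptibility of agent $i$ on the $l$-th decision. In [1], $a_{il}^k=a_{il}(\hat x_i^k)$, whereas our positive result allows any sequence.

*Standing Assumption 2:* We have $0<\delta<1$, $0<\kappa d_{\max}<1-\delta$, and $a^k_{il}\in[\sigma,1]$ for some $\sigma>0$. □

## III. Susceptibility in near-potential games

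### A. Susceptibility as a variable speed

Let $\rho_k$ be the diameter of $\{\hat x_i^k,\bar y_i^{k-1}\}_{i\in\mathcal I}$ in the maximum norm.

*Lemma 1:* There are $K>0$ and $\underline\theta,\beta\in(0,1)$, depending only on the graph and on $\sigma,\delta,\kappa$, with the following property. Every run of (2) satisfies $\hat x^k,\bar y^k,v^k\in\Omega^N$, and admits $\xi^k\in\Omega$ and $\theta_l^k\in[\underline\theta,1]$ such that

$$\xi_l^{k+1}=\xi_l^k+\theta_l^k\Delta_l^k, \tag{3}$$

$$\max_i\|\hat x_i^k-\xi^k\|_\infty\le\rho_k\le K\beta^k\rho_0+K\sum_{t<k}\beta^{k-t}\|\Delta^t\|. \tag{4}$$

□

*Proof:* Fix $l$, and let $o$ be the agent that controls this decision. Collect the $l$-th entries of all $\hat x_i^k$ and $\bar y_i^{k-1}$ in $s^k\in\mathbb R^{2N}$. Then $s^{k+1}$ is obtained by adding $\Delta_l^k$ to the $o$-th entry of $Q^ks^k$, where

$$Q^k=\begin{bmatrix}(1-\delta)I-\kappa\,\mathrm{diag}_i(a^k_{il})L&\delta I\\(1-\delta)I&\delta I\end{bmatrix}.$$

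These matrices are row-stochastic, which together with the projection gives invariance of the boxes. They share an irreducible pattern with positive diagonal, and their nonzero entries are uniformly bounded below. Thus every product of $2N$ of them has all entries at least some $\underline\theta>0$, and contracts the spread of a vector by the factor $1-\underline\theta$. This gives the second inequality in (4).

It also follows that $Q^{k+t}\cdots Q^k\to\mathbf 1(\pi^k)^\top$ as $t\to\infty$, at a uniform geometric rate. Here $\pi^k$ is a probability vector with entries at least $\underline\theta$, and $(\pi^{k+1})^\top Q^k=(\pi^k)^\top$. The remaining claims hold with $\xi_l^k=(\pi^k)^\top s^k$ and $\theta_l^k=\pi_o^{k+1}$. ■

If the susceptibilities are constant, then $\pi^k=\mathrm{col}((1-\delta)w,\delta w)$ with $w_i\propto1/a_{il}$, so that

$$\theta_l=(1-\delta)\frac{1/a_{ol}}{\sum_i1/a_{il}}. \tag{5}$$

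### B. The work of the residual along a path

For a Lipschitz path $x(\cdot)$ in $\Omega$ and a time interval $\mathcal T=[s,t]$, define

$$\mathcal D(\mathcal T)=\sum_l\int_{\mathcal T}|F_l(x)|\,|dx_l|,\qquad \mathcal W(\mathcal T)=\int_{\mathcal T}\langle E(x)-E(x(s)),dx\rangle .$$

If every decision moves downhill, $\mathcal D$ is the total improvement that the agents obtain through their own moves. The quantity $\mathcal W$ is the work of the residual.

*Proposition 1:* If the game is $(\chi,\varepsilon)$-near-potential with $\varepsilon\le(56\chi)^{-2n-4}$, then $|\mathcal W|\le\mathcal D/2$ along every Lipschitz path in $\Omega$. □

*Proof:* Normalize $\eta=1$ and put $\ell=2\chi$. Fix the path and $\zeta>0$, and let $\mathcal D_\zeta=\mathcal D+\zeta\cdot\text{length}$. Let $\Theta\ge0$ be the least constant such that $|\mathcal W|\le\Theta\mathcal D_\zeta$ on all subintervals. It is finite because $\Omega$ is bounded. It suffices to prove $\Theta\le1/2$ and let $\zeta\to0$.

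*Step 1: displacement.* We claim that

$$\|x(t)-x(s)\|^2\le\Gamma\,\mathcal D_\zeta([s,t]),\qquad\Gamma:=4(3+\Theta)(14\ell)^{2n}. \tag{6}$$

Let $y=F(x(s))$ and $R=\|x(t)-x(s)\|>0$. Call $r>0$ *good* if $\sum_{l:\,|y_l|<2\ell r}y_l^2\le r^2/16$. Every other $r$ satisfies

$$\sum_{l:\,|y_l|<2\ell r}\min\{1,16y_l^2/r^2\}\ge1 .$$

Each index $l$ contributes at most $\log(8\ell)+1/2<\log(14\ell)$ to the integral of this sum against $dr/r$. Hence there is a good $r\in[(14\ell)^{-n}R,R]$.

Let $t'$ be the first time at which $v=x(t')-x(s)$ has norm $r$. Strong convexity gives

$$\frac{r^2}2\le P(x(t'))-P(x(s))-\langle\nabla P(x(s)),v\rangle=\int_s^{t'}\langle F(x),dx\rangle-\mathcal W([s,t'])-\langle y,v\rangle .$$

If $|y_l|\ge2\ell r$, then $|F_l|\ge|y_l|/2$ on $[s,t']$. These indices contribute at most $2\mathcal D([s,t'])$ to $|\langle y,v\rangle|$. The others contribute at most $r^2/4$, since $r$ is good. Thus $r^2/4\le(3+\Theta)\mathcal D_\zeta([s,t])$, which proves (6).

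*Step 2: summation over scales.* Fix an interval $\mathcal T$. For $r\in2^{\mathbb Z}$, let $N_r$ be the largest number of non-overlapping subintervals with displacement at least $r$. We claim that

$$\sum_{r\in 2^{\mathbb Z}}r^2N_r\le2^{11}n^3\ell^3\,\Gamma\,\mathcal D_\zeta(\mathcal T). \tag{7}$$

For each $r$, take $N_r$ such intervals $[s,t]$. Shorten each so that $t$ is the first time at which $v=x(t)-x(s)$ has norm $r$. Let $\mathcal S=\{l:|F_l(x(s))|\ge2\ell r\}$ and $u=F(x(t))-F(x(s))$. Since

$$r^2/2\le\langle u,v\rangle\le\ell r\|v_{\mathcal S}\|+r\|u_{\mathcal S^c}\|,$$

either $\|v_{\mathcal S}\|\ge r/(4\ell)$ or $\|u_{\mathcal S^c}\|\ge r/4$.

In the first case,

$$r^2\le4\sum_l\int_s^t\ell r\,\mathbb 1\{\ell r\le|F_l(x)|\}\,|dx_l| .$$

Summing the geometric series in $r$, all such intervals contribute at most $8\mathcal D(\mathcal T)$ to (7).

In the second case, some $l\notin\mathcal S$ has $|F_l|\ge r/(8\sqrt n)$ at an endpoint. Follow the path from that endpoint into $[s,t]$ until it first reaches distance $r/(16\ell\sqrt n)$. On the resulting interval $\mathcal T'$,

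$$\frac r{16\sqrt n}\le|F_l(x)|\le3\ell r,$$

and (6) gives $r^2\le256n\ell^2\Gamma\mathcal D_\zeta(\mathcal T')$. By the displayed bounds, a given time belongs to such an interval $\mathcal T'$ for at most $n(1+\log_2(48\ell\sqrt n))\le4\ell n^2$ values of $r$. These intervals therefore contribute at most $2^{10}n^3\ell^3\Gamma\mathcal D_\zeta(\mathcal T)$, and (7) follows.

*Step 3: work.* Start from the trivial partition of $\mathcal T$, at a dyadic scale exceeding the diameter of the path. To pass from scale $2r$ to scale $r$, traverse each cell and cut it whenever the path reaches distance $r$ from the last cut or, initially, from the left endpoint. This adds at most $N_r$ points.

If a cell receives $j\ge1$ new points, the left Riemann sum of $\int\langle E(x),dx\rangle$ changes by at most $(j+1)\varepsilon\cdot2r\cdot r\le4j\varepsilon r^2$. The Riemann sums converge to the integral as $r\to0$. Hence $|\mathcal W(\mathcal T)|\le4\varepsilon\sum_rr^2N_r$, and (7) yields

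$$\Theta\le2^{15}n^3\ell^3(14\ell)^{2n}\varepsilon\,(3+\Theta)\le(3+\Theta)/7 .$$

The last inequality uses $n^3\le4^n$ and $7\cdot2^{18}\le56^4$. Thus $\Theta\le1/2$. ■

## IV. Convergence analysis

Adding a constant vector to $F$ changes neither $\chi$ nor $\varepsilon$. We can therefore apply Proposition 1 on time windows in which the multipliers are almost constant.

*Theorem 1:* Let the game be $(\chi,\varepsilon)$-near-potential with $\varepsilon\le(56\chi)^{-2n-4}$. There is $\bar\alpha>0$, depending only on the game, the graph and $\sigma,\delta,\kappa$, with the following property. If $0<\alpha\le\bar\alpha$ and $0<\tau\le\alpha^4$, then, for every initial condition and every sequence of susceptibilities in $[\sigma,1]$, all estimates $\hat x_i^k$ generated by (2) converge to the v-GNE $x^*$. □

*Proof:* Since $\mathcal X$ is polyhedral, $x^*$ has a Karush–Kuhn–Tucker multiplier. Let $\lambda^*$ consist of $N$ copies of it. Choose $z^*$ with $\mathbf Cx^*-\mathbf d-L_mz^*=\mathbf 1_N\otimes(Cx^*-d)/N$. Then

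$$-F(x^*)-\mathbf C^\top\lambda^*\in\mathrm N_\Omega(x^*),\qquad\mathbf Cx^*-\mathbf d-L_mz^*\in\mathrm N_{\ge0}(\lambda^*).$$

A tilde denotes deviation from this point, so that $\tilde\xi^k=\xi^k-x^*$. Put $\mu=\mathrm{col}(z,\lambda)$ and $u^k=\mu^{k+1}-\bar\mu^k$. For a horizon $T$, with sums over $0\le k<T$, define

$$S_\Delta=\sum\|\Delta^k\|^2,\qquad S_\xi=\sum\|\tilde\xi^k\|^2,\qquad S_\mu=\|\bar\mu^T-\mu^*\|^2+\sum\|u^k\|^2 .$$

We assume $\alpha\le1$. Below, $K$ denotes constants that depend only on the game, the graph and $\sigma,\delta,\kappa$, while $O(1)$ denotes quantities bounded in $T$. For $k\ge1$ we have $\mu^k=\bar\mu^k+\delta u^{k-1}$ and $\mu^{k+1}-\mu^k=u^k-\delta u^{k-1}$. Together with (4), this gives

$$\sum\rho_k^2\le KS_\Delta+O(1),\qquad\|\tilde\mu^T\|^2+\sum\|\mu^{k+1}-\mu^k\|^2\le KS_\mu+O(1). \tag{8}$$

*Step 1: the primal increments control the errors.* Summing the identity

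$$\|\bar\mu^{k+1}-\mu^*\|^2-\|\bar\mu^k-\mu^*\|^2=2(1-\delta)\langle\tilde\mu^{k+1},u^k\rangle-(1-\delta^2)\|u^k\|^2$$

gives $S_\mu/2\le\sum\langle\tilde\mu^{k+1},u^k\rangle+O(1)$. By monotonicity of the normal cone,

$$\tau^{-1}\langle\tilde\mu^{k+1},u^k\rangle\le\langle\tilde\lambda^{k+1},\mathbf C\tilde x^k\rangle-\langle\tilde\lambda^{k+1},L_m\tilde\lambda^k\rangle+\langle\tilde z^{k+1},L_m\tilde\lambda^k\rangle-\langle\tilde z^k,L_m\tilde\lambda^{k+1}\rangle .$$

Write $\|a\|_L^2=\langle a,L_ma\rangle$, $s^k=\tilde\lambda^k+\tilde\lambda^{k+1}$ and $h_k=\langle\tilde z^k,L_m\tilde\lambda^k\rangle$. The three Laplacian terms add up to

$$\tfrac14\|\lambda^{k+1}-\lambda^k\|_L^2-\tfrac14\|s^k\|_L^2+\langle z^{k+1}-z^k,L_ms^k\rangle+h_k-h_{k+1},$$

which is at most $K\|\mu^{k+1}-\mu^k\|^2+h_k-h_{k+1}$. Therefore

$$\frac{S_\mu}{2\tau}\le\sum\langle\tilde\lambda^{k+1},\mathbf C\tilde x^k\rangle+KS_\mu+O(1). \tag{9}$$

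On the primal side, $-g^k-\Delta^k/\alpha\in\mathrm N_\Omega(x^{k+1})$. Moreover, $\|F_p(\hat x^k)-F(\xi^k)\|$ and $\|x^{k+1}-\xi^k\|$ are at most $K(\rho_k+\|\Delta^k\|)$. Monotonicity of $\mathrm N_\Omega$, strong monotonicity of $F$ and Young's inequality give

$$\begin{aligned}\langle\tilde\lambda^k,\mathbf C\tilde x^{k+1}\rangle&\le-\langle F_p(\hat x^k)-F(x^*)+\Delta^k/\alpha,\tilde x^{k+1}\rangle\\&\le-\tfrac\eta4\|\tilde\xi^k\|^2+K\big(\rho_k^2+\|\Delta^k\|^2/\alpha^2\big).\end{aligned}$$

The sum of the left-hand sides differs from the sum in (9) by $\sum_{k=1}^{T-1}\langle\lambda^{k+1}-\lambda^{k-1},\mathbf C\tilde x^k\rangle$ and two boundary terms. By (8), this difference is at most $\frac\eta8S_\xi+K(S_\Delta+S_\mu)+O(1)$. For small $\bar\alpha$, and hence small $\tau$, we obtain

$$S_\xi+S_\mu/\tau\le KS_\Delta/\alpha^2+O(1). \tag{10}$$

*Step 2: the errors control the primal increments.* Adding a linear function to $P$, we may assume $E(x^*)=0$. Since $\Omega$ is a box containing $\mathcal Rv^k$, we have $g_l^k\Delta_l^k\le-|\Delta_l^k|^2/\alpha$ for every $l$. By (3),

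$$\langle g^k,\xi^{k+1}-\xi^k\rangle+\frac12\sum_l|g_l^k|\,|\xi_l^{k+1}-\xi_l^k|\le-\frac{\underline\theta}{2\alpha}\|\Delta^k\|^2. \tag{11}$$

Put $p^k=\mathbf C^\top\lambda^k$ and interpolate the points $\xi^k$ linearly. On a window $[s,t]$ with integer endpoints, Proposition 1 applied to $F+p^s$ gives

$$P(\xi^t)-P(\xi^s)+\langle E(\xi^s),\xi^t-\xi^s\rangle\le\int_s^t\langle F(\xi),d\xi\rangle+\frac12\sum_l\int_s^t|F_l(\xi)+p_l^s|\,|d\xi_l| .$$

On the $k$-th segment, $\|F(\xi)+p^k-g^k\|\le K(\rho_k+\|\Delta^k\|)$. By (11), the right-hand side above is thus at most

$$\sum_{k=s}^{t-1}\Big[-\frac{\underline\theta}{2\alpha}\|\Delta^k\|^2-\langle p^k,\xi^{k+1}-\xi^k\rangle+K\big(\rho_k+\|\Delta^k\|+\|p^k-p^s\|\big)\|\Delta^k\|\Big].$$

Let $w=\lceil\tau^{-1/3}\rceil$. Cut $[0,T]$ at the integers of a residue class modulo $w$ whose contribution to $S_\xi$ is at most $S_\xi/w$, and sum over the windows. The terms in $P$ telescope. The remaining terms are bounded as follows:

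- The terms in $E$ total at most $KS_\xi/w+O(1)$ in absolute value.
- Summation by parts and (8) give $|\sum\langle p^k,\xi^{k+1}-\xi^k\rangle|\le S_\xi/w+KwS_\mu+O(1)$.
- By (8), the squares $\|p^k-p^s\|^2$ total at most $Kw^2S_\mu+O(1)$.

Consequently,

$$\frac{\underline\theta}{2\alpha}S_\Delta\le K\big(S_\Delta+S_\xi/w+w^2S_\mu\big)+O(1). \tag{12}$$

*Step 3: conclusion.* Insert (10) in (12). Since $1/w+w^2\tau\le5\tau^{1/3}\le5\alpha^{4/3}$, we get $S_\Delta\le K\alpha^{1/3}S_\Delta+O(1)$. For small $\bar\alpha$, the sum $S_\Delta$ is therefore bounded in $T$. By (10) and (8), $\xi^k\to x^*$ and $\rho_k\to0$. ■

## V. Cycles at exponentially small distance from a potential game

We now construct a periodic motion first, and then a game $F(x)=x-Tx$ that supports it. Each decision follows its target, the corresponding entry of $Tx$. Most decisions will move only while they coincide with their target, so that they dissipate nothing. A bounded number of such decisions turns a fast oscillation into a slower one of larger power. Chaining these groups yields an exponential gain with linearly many agents.

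### A. Building blocks

For an odd integer $r$ and $h>0$, let $\mathcal V(r,h)$ be the space of continuous functions with $f(t+h)=-f(t)$ that are affine on each *cell* $[(i-1)h/(2r),\,ih/(2r)]$, $i\in\mathbb Z$. It contains both $\mathcal V(1,h)$ and $\mathcal V(1,h/r)$.

Let $e_i$ be the element that rises from $-1/2$ to $1/2$ on cell $i$ and is constant on the next $2r-1$ cells. Then $e_1,\dots,e_{2r}$ is a basis, and $e_{i+2r}=-e_i$. For $r=1$ we call this basis $f_1^h,f_2^h$. With $f\wedge f'=f\otimes f'-f'\otimes f$, set

$$G_h=h\,(f_1^h\otimes f_1^h+f_2^h\otimes f_2^h),\qquad\Upsilon_h=h\,f_1^h\wedge f_2^h .$$

Tensors are regarded as bilinear forms on finite linear combinations $\mu$ of point evaluations, and $\succeq$ is the order of quadratic forms.

A pair $(x,u)$ of such functions, a decision and its target, is *lossless* if on each cell either $x$ is constant or $x=u$. To a finite family of pairs and a fixed $q\in(0,1/4]$ we associate

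$$X=\sum x\otimes x,\qquad U=\sum u\otimes u,\qquad\Sigma=q^2X-U,\qquad W=\sum u\wedge x .$$

As we shall see, $\Sigma\succeq0$ allows $T$ to be small, while $W$ measures its asymmetry. These tensors add under unions of families. Giving a family *weight* $w>0$ means multiplying its functions by $\sqrt w$, and hence its tensors by $w$.

In the next lemma, tensors on $\mathcal V(r,1)$ are written as matrices in the basis $(e_i)$.

*Lemma 2:* There is $K_0>0$, depending only on $q$, such that for every $\Lambda>0$ and all large odd $r$ the space $\mathcal V(r,1)$ contains:

i) a lossless family with $\Sigma\succeq I/r-K_0G_{1/r}$ and $W=0$;

ii) a lossless family with $\Sigma\succeq\Lambda G_1-I/r$ and $W=0$;

iii) a lossless family with $W=\Upsilon_1-\Upsilon_{1/r}$;

iv) a family with $\Sigma=I/r-9q^{-2}G_1$ and $W=6q^{-2}\Upsilon_1$, in which exactly one $x$ moves on each cell, by half the value of $u-x$ at the start of that cell. □

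*Proof:* Let $\mathsf S$ be the orthogonal matrix with $\mathsf Se_i=e_{i+1}$. We have

$$f_1^1=\frac1r\sum_{i=1}^re_i,\qquad f_2^1=\mathsf S^rf_1^1,\qquad f_1^{1/r}=\sum_{a=1}^r(-1)^{a-1}e_{2a-1},\qquad f_2^{1/r}=\mathsf Sf_1^{1/r}.$$

We first build an auxiliary family. For $2^j\le r$, define the commuting matrices

$$B_j=2^{-j}\sum_{a=0}^{2^j-1}\mathsf S^a,\qquad X_j=B_jB_j^\top,\qquad Y_j=\tfrac14\big(2I-\mathsf S^{2^j}-\mathsf S^{-2^j}\big).$$

They satisfy $X_0=I$, $0\preceq Y_j\preceq I$, $X_{j+1}=(I-Y_j)X_j$ and $Y_{j+1}=4Y_j(I-Y_j)$. In particular,

$$0\preceq I-X_k=\sum_{j<k}Y_jX_j\preceq4^kY_0. \tag{13}$$

Consider the pairs $x=B_je_i$, $u=2Y_jx$, for $i=1,\dots,2r$. While $x$ moves, its translates $\mathsf S^{\pm2^j}x$ are constant and opposite, so $u=x$. These pairs are thus lossless. They have $X=X_j$, $W=0$ and

$$U=4Y_j^2X_j\preceq4(X_j-X_{j+1}).$$

Hence $\Sigma\succeq(4-q^2)(\varrho X_{j+1}-X_j)$, where $\varrho:=4/(4-q^2)>1$. Their union over $j<k$, with weights $\varrho^j/(4-q^2)$, is a lossless family $\mathcal N_k$ with

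$$\Sigma\succeq\varrho^kX_k-I,\qquad W=0. \tag{14}$$

i) The function $u=f_1^{1/r}-f_2^{1/r}$ is a sum of $r$ signed tents $\pm(e_{2a-1}-e_{2a})$ with non-overlapping supports. The sum $x$ of any subset of these tents forms a lossless pair with $u$. Take all $2^r$ such pairs with weight $2^{-r}$, together with their images under $\mathsf S$.

For a uniformly random subset, $x$ has mean $u/2$ and covariance $\frac14\sum_a(e_{2a-1}-e_{2a})^{\otimes2}$. Also, $\mathsf Su=f_1^{1/r}+f_2^{1/r}$. This family therefore has $W=0$, $X\succeq Y_0$ and $U=2rG_{1/r}$.

Fix $k$ with $\varrho^k\ge2$. By (13) and (14), $\mathcal N_k$ has $\Sigma\succeq I-2\cdot4^kY_0$. Add the tent family with weight $2\cdot4^k/q^2$, and give the union weight $1/r$. This proves i) with $K_0=4^{k+1}/q^2$.

ii) Now let $k$ be arbitrary and $Z=I+\varrho^kX_k$. For $s\in[0,1]$ and $a>0$, convexity gives $(1+as)^{-1}\le a^{-1}+1-s$. By (13), $Z^{-1}\preceq\varrho^{-k}I+4^kY_0$.

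Every unit vector $f$ in the span of $f_1^1,f_2^1$ satisfies $f^\top Y_0f=1/(2r)$. Choosing first $k$ and then $r$ large, we get $f^\top Z^{-1}f\le1/(2\Lambda)$. Since $rG_1$ is the orthogonal projector onto that span, it follows that $Z\succeq2\Lambda rG_1$. By (14), $\mathcal N_k$ has $\Sigma\succeq Z-2I$, and it suffices to give it weight $1/(2r)$.

iii) For distinct $i,a,b\in\{1,\dots,2r\}$, the function $y=\mathrm{sgn}(i-a)e_a-\mathrm{sgn}(i-b)e_b$ vanishes on cell $i$. So $(e_i,e_i+cy)$ is lossless for every $c\in\mathbb R$, and it contributes $c\,y\wedge e_i$ to $W$.

The tensors $y\wedge e_i$ are the differences of two basis tensors $e_a\wedge e_b$, $a<b$, that share an index. They span all combinations of these basis tensors whose coefficients sum to zero. The coefficients of $\Upsilon_1$ sum to $1$. Those of $\Upsilon_{1/r}$ sum to

$$\frac1r\sum_{a,b=1}^r(-1)^{a+b}\,\mathrm{sgn}(2b-2a+1)=1,$$

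because the off-diagonal terms cancel. This proves iii).

iv) Take the pairs $(e_i,-3f_2^1)$ for $1\le i\le r$ and $(e_i,3f_1^1)$ for $r<i\le2r$. On cell $i$, the $i$-th decision rises from $-1/2$ to $1/2$ while its target equals $3/2$. This family has $X=I$, $U=9rG_1$ and $W=6r\Upsilon_1$. Give it weight $1/(q^2r)$. ■

### B. Chaining the blocks

*Lemma 3:* There is $K_q$ such that, for every integer $\nu\ge1$, there are a dimension $n\le K_q\nu$, a symmetric $H$ and a skew-symmetric $S$ in $\mathbb R^{n\times n}$ with

$$\|H-I\|\le2q,\qquad\|S\|\le2^{-\nu-2},$$

and a continuous path in $\mathbb R^n$ with $x(t+1)=-x(t)\neq0$. The path is affine on the cells of a uniform subdivision of $[0,1]$. With $M=H+S$, on each cell:

- one coordinate $l$ moves by $-\frac12(Mx)_l$, evaluated at the start of the cell;
- the other moving coordinates form a set $\mathcal S$ with $(Mx)_{\mathcal S}=0$ throughout the cell. □

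*Proof:* Fix $r$ as in Lemma 2 for $\Lambda=4K_0$. Combine i) with weight $1/K_0$ and ii) with weight $1/(2K_0)$. This gives a lossless family $\mathcal A$ with

$$\Sigma\succeq2G_1-G_{1/r}+I/(2K_0r),\qquad W=0 .$$

Let $\mathcal B$ be family iii), with a weight $\phi\in(0,1]$ so small that its tensor $U$ is at most $I/(2K_0r)$.

Next apply Lemma 2 again, with $\Lambda=q^{-2}(9+6/\phi)$ and a possibly larger odd $r'$. The union of ii) and iv), with weight $q^2\phi/6$, is a family $\mathcal C$ with $\Sigma\succeq G_1$ and $W=\phi\Upsilon_1$. The families $\mathcal A,\mathcal B,\mathcal C$ depend only on $q$.

The dilation $f\mapsto\sqrt h\,f(\cdot/h)$ maps $G_a,\Upsilon_a$ to $G_{ah},\Upsilon_{ah}$. Put $h_j=r^{-j}$. For each $j=0,\dots,\nu-1$, take $\mathcal A$ with weight $2^{\nu-1-j}$ and $\mathcal B$, both dilated by $h_j$. Finally add $\mathcal C$, dilated by $h_\nu$. The union has $n\le K_q\nu$ pairs, and both sums telescope:

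$$\Sigma\succeq\sum_{j<\nu}2^{\nu-1-j}(2G_{h_j}-G_{h_{j+1}})+G_{h_\nu}=2^\nu G_1,$$

$$W=\phi\sum_{j<\nu}(\Upsilon_{h_j}-\Upsilon_{h_{j+1}})+\phi\Upsilon_{h_\nu}=\phi\Upsilon_1 .$$

Stack the pairs into $x(t),u(t)\in\mathbb R^n$. Since $r$ is odd, both change sign under $t\mapsto t+1$. They are affine on cells of length $h_\nu/(2r')$, and family iv) ensures $x(t)\ne0$.

Since $\Sigma\succeq0$, we have $\|\mu(u)\|\le q\|\mu(x)\|$ for every $\mu$. Let $\Pi$ be the orthogonal projector onto the span of the path. There is thus $T_0=T_0\Pi$ with $T_0x(t)=u(t)$ and $\|T_0\|\le q$. Define $T=T_0+T_0^\top(I-\Pi)$. Then

$$Tx(t)=u(t),\qquad\|T\|\le2q,\qquad T-T^\top=\Pi(T_0-T_0^\top)\Pi .$$

Moreover, $2^\nu G_1\preceq q^2X$ gives

$$|\langle\mu'(x),(T-T^\top)\mu(x)\rangle|=|W(\mu,\mu')|\le\phi\sqrt{G_1(\mu,\mu)\,G_1(\mu',\mu')}\le q^22^{-\nu}\|\mu(x)\|\,\|\mu'(x)\| .$$

Let $H$ and $S$ be the symmetric and skew-symmetric parts of $M=I-T$. The norm bounds follow. Since $Mx=x-u$, the two properties on cells follow from iv) and from losslessness of all other pairs. ■

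### C. From the periodic motion to a susceptibility

The motion in Lemma 3 uses zero and infinite speeds. We next make the speeds positive and smooth.

*Lemma 4:* For every $\nu\ge1$ there are a dimension $n\le6K_q\nu$, a matrix $M$ and a symmetric matrix $H$ with $\|H-I\|\le2q$ and $\|M-H\|\le2^{-\nu-1}$, such that

$$\dot\gamma=-D(t)M\gamma \tag{15}$$

has a $2$-periodic solution that embeds $\mathbb R/2\mathbb Z$ in $\mathbb R^n$. Here $D$ is smooth, $2$-periodic, diagonal and positive definite, and at some time $t_0$ no entry of $M\gamma$ vanishes. □

*Proof:* Take $H,S,x$ from Lemma 3. For complex $z$ with $|z|<2$, the matrix $M_z=H+zS$ has positive definite Hermitian part. Hence

$$\Pi_{\mathcal S}(z)=\lim_{s\to\infty}\exp(-sI_{\mathcal S}M_z)$$

exists, locally uniformly in $z$. This map changes only the coordinates in $\mathcal S$, and sets them to the unique solution of $(M_zx)_{\mathcal S}=0$.

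For a cell with data $l,\mathcal S$, choose $a>0$ with $(1-e^{-aH_{ll}})/H_{ll}=1/2$, which is possible because $H_{ll}<2$. At $z=1$, the matrix $\Pi_{\mathcal S}(z)\exp(-aI_{\{l\}}M_z)$ maps the value of $x$ at the start of the cell to its value at the end. Let $\Phi(z)$ be the ordered product of these matrices over the cells of $[0,1]$. Then $\Phi(1)x(0)=-x(0)$.

At $z=0$, each of the factors $\Pi_{\mathcal S}(0)$ and $\exp(-aI_{\{l\}}H)$ strictly decreases the $H$-norm of any vector that it does not fix. So $-1$ is not an eigenvalue of $\Phi(0)$. The holomorphic function $\det(I+\Phi(z))$ therefore has an isolated zero at $z=1$.

Now $\Phi$ is a locally uniform limit of time-one maps of $\dot x=-D(t)M_zx$ with piecewise constant diagonal $D\succeq0$. By approximation in $L^1$, we may take the entries of $D$ to be positive trigonometric polynomials of period $1$. By Hurwitz's theorem, for one such $D$ and some $z$ near $1$, the time-one map has the eigenvalue $-1$.

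Separating real and imaginary parts, we obtain a system (15) with the stated norm bounds and a nonzero real-analytic solution with $\gamma(t+1)=-\gamma(t)$. Delete the coordinates of $\gamma$ that vanish identically; passing to principal submatrices preserves the bounds. Then take three uncoupled copies, so that $n\ge3$. Every coordinate of $\gamma$ is now nonconstant. Hence the set $\mathcal Z\subset\mathbb R/2\mathbb Z$ of times at which some entry of $M\gamma$ vanishes is finite.

It remains to remove self-intersections. Since $\dot\gamma\ne0$, there is $h>0$ such that all curves $\mathcal C^1$-close to $\gamma$ are injective on arcs of length $2h$. Take a smooth partition of unity $(\psi_j)$, locally constant near $\mathcal Z$ and subordinate to arcs shorter than $h$. Let $\Phi_j(t)$ be a fundamental matrix of (15) on the $j$-th arc, and put

$$\gamma_v=\gamma+\sum_j\psi_j\Phi_jv_j,\qquad v_j\in\mathbb R^n .$$

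For times $s,t$ more than $h$ apart, the affine map $v\mapsto\gamma_v(s)-\gamma_v(t)$ is onto $\mathbb R^n$. The triples $(s,t,v)$ at which it vanishes form a manifold of dimension $\dim v+2-n<\dim v$. Thus $\gamma_v$ is an embedding for almost every small $v$.

The defect $\dot\gamma_v+DM\gamma_v=\sum_j\dot\psi_j\Phi_jv_j$ is small, and it is supported where all entries of $M\gamma_v$ are bounded away from zero. It can therefore be absorbed by a small smooth change of $D$. ■

*Theorem 2:* For every $\chi>1$ there are $b>0$ and $N_0$ such that, for every $N\ge N_0$, there exist:

- a quadratic $(\chi,e^{-bN})$-near-potential game with $N$ agents, $\Omega_i=[-1,1]$, no coupling constraints and unique equilibrium $0$;
- smooth susceptibilities $a_{il}:\Omega\to(0,1]$;
- a closed curve $\gamma$ in $\mathrm{int}\,\Omega\setminus\{0\}$,

with the following property. Fix any connected graph, any admissible $\delta,\kappa$, and any neighbourhood of $\gamma$. For all sufficiently small $\alpha$, there is a nonempty open set of initial conditions from which the actions $x^k$ generated by (2), with $a^k_{il}=a_{il}(\hat x_i^k)$, never leave that neighbourhood. □

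*Proof:* Choose $q\le1/4$ with $(1+2q)/(1-2q)\le\chi$. Apply Lemma 4 with $\nu=\lfloor N/(6K_q)\rfloor$, and scale $\gamma$ into $(-1,1)^n$. The costs

$$J_l(x)=\tfrac12M_{ll}x_l^2+x_l\sum_{j\ne l}M_{lj}x_j$$

have pseudogradient $Mx$. With $P(x)=x^\top Hx/2$ and $\eta=1-2q$, this game is $(\chi,2^{-\nu})$-near-potential. Give each of the remaining $N-n$ agents the cost $x_l^2/2$, and extend $\gamma$ by zeros. The bound on $\varepsilon$ follows for a suitable $b=b(\chi)$.

*Step 1: state-dependent speeds.* We first work in the $n$ coupled coordinates. Put $y(t)=M\gamma(t)$. For $x$ near the curve, let $\gamma(\vartheta)$ be its nearest point on the curve, and let $e=x-\gamma(\vartheta)$. For $\Lambda>0$ define

$$s_l(x)=D_{ll}(\vartheta)\exp\big(\Lambda y_l(\vartheta)e_l\big).$$

Then $\gamma$ is an orbit of

$$\dot x_l=-s_l(x)F_l(x). \tag{16}$$

Along nearby solutions, $\dot\vartheta=1+O(\|e\|)$. Since $e\perp\dot\gamma(\vartheta)$,

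$$\frac12\frac d{dt}\|e\|^2\le\Big(\|D(\vartheta)M\|-\Lambda\min_lD_{ll}(\vartheta)y_l(\vartheta)^2\Big)\|e\|^2+O(\|e\|^3).$$

The minimum is positive near $t_0$. For large $\Lambda$ the bracket therefore has negative mean over a period, and $\gamma$ is an exponentially stable orbit.

Set $s_l=1$ for the uncoupled agents, which preserves this stability. Using a cutoff away from $\gamma$, extend the $s_l$ to smooth positive functions on $\Omega$. Multiply them by a common constant so that $s_l\le1/N$. Finally, define

$$a_{ll}=1,\qquad a_{il}=\frac{(N-1)s_l}{1-s_l}\quad(i\ne l).$$

These functions take values in $(0,1]$ and have a positive minimum $\sigma$. When they are frozen at $x$, formula (5) gives $\theta_l=(1-\delta)s_l(x)$.

*Step 2: the iteration follows* (16). Start all $\hat x_i^0$ and $\bar y_i^{-1}$ at distance less than $\alpha$ from $\gamma(0)$. Since $F$ is bounded, $\Delta^k=O(\alpha)$. By Lemma 1, $\rho_k$ and $\xi^{k+1}-\xi^k$ are also $O(\alpha)$, uniformly in $k$.

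Hence, for each fixed $t$, the matrices $Q^{k+1},\dots,Q^{k+t}$ in Lemma 1 are within $O(\alpha)$ of the matrix frozen at $\xi^k$. The products defining $\pi^{k+1}$ converge at a uniform geometric rate. Letting $\alpha\to0$ and then $t\to\infty$, we obtain $\theta_l^k=(1-\delta)s_l(\xi^k)+o(1)$, uniformly in $k$. Near $\gamma$ the projection is inactive, so

$$\xi_l^{k+1}=\xi_l^k-(1-\delta)\alpha\big(s_l(\xi^k)F_l(\xi^k)+o(1)\big).$$

Choose a time $T_0$ over which the flow of (16) halves every sufficiently small distance to $\gamma$. By Gronwall's inequality, $\xi^k$ follows this flow up to $o(1)$ over each block of $\lceil T_0/((1-\delta)\alpha)\rceil$ iterations that starts near $\gamma$.

Fix a small $\zeta>0$. For small $\alpha$, a block that starts within $\zeta$ of $\gamma$ ends within $\zeta$ of $\gamma$, and stays within $O(\zeta)$ of it in between. Induction over the blocks, together with $x^k-\xi^k=O(\alpha)$, completes the proof. ■

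*Remark 1:* Add the vacuous constraint $0^\top x\le1$, fix $\delta=3/4$ and a small $\kappa$, and let $\alpha,\tau\to0$. Then $c=\kappa/\alpha\to\infty$, while the steps remain a small multiple of $1/c$. This meets the gain and step-size requirements of [1, Th. 1], so Theorem 2 contradicts that statement. □

### D. Best-response potentials

A function $\Psi:\Omega\to\mathbb R$ is a *best-response potential* [12] if $\Psi(\cdot,x_{-i})$ and $J_i(\cdot,x_{-i})$ have the same minimizers for all $i$ and $x_{-i}$.

*Corollary 1:* Consider $N$ agents with scalar decisions in compact intervals and no coupling constraints.

i) Every $(\chi,\varepsilon)$-near-potential game with $\varepsilon\le(56\chi)^{-2N-4}$ has a Lipschitz best-response potential.

ii) The $(\chi,e^{-bN})$-near-potential games of Theorem 2 have no continuous best-response potential. Their equilibrium is unstable under exact best responses taken in a suitable periodic order. □

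*Proof:* i) Fix $x^\circ\in\Omega$. Let $\Psi(x)$ be the infimum of $\int\langle F,dx\rangle+\mathcal D/2$ over Lipschitz paths from $x^\circ$ to $x$. By Proposition 1,

$$\Psi(x)\ge P(x)-P(x^\circ)+\langle E(x^\circ),x-x^\circ\rangle,$$

so $\Psi$ is finite. Concatenating paths in both directions shows that, along every path from $x$ to $x'$,

$$\Big|\Psi(x')-\Psi(x)-\int\langle F,dx\rangle\Big|\le\mathcal D/2 .$$

Thus $\Psi$ is Lipschitz. On each line in direction $l$, its derivative lies almost everywhere between $F_l/2$ and $3F_l/2$. It therefore has the same minimizer on that line as $J_l$.

ii) Use the data of Lemma 4. The relaxed best responses $I-\theta I_{\{l\}}M/M_{ll}$, $\theta\in[0,1]$, are convex combinations of the identity and exact unconstrained best responses.

Fix a small $s>0$. Products of these maps approximate the flow of (15) from $t_0+s$ to $t_0+2$. Since no entry of $M\gamma(t_0)$ vanishes, $n$ further relaxed steps lead from any point close enough to $\gamma(t_0)$ to any point close enough to $\gamma(t_0+s)$. Some product $B$ therefore maps $\gamma(t_0+s)$ to $(1+\zeta)\gamma(t_0+s)$ with $\zeta>0$.

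The traces of the powers of $B$ are unbounded, and each power is a convex combination of products of exact best responses. One of these products thus has spectral radius larger than $1$.

Repeating that product gives best-response sequences that start arbitrarily near $0$ and reach a fixed positive distance from it without meeting the boundary. A continuous best-response potential would not increase along them. However, its only minimizer on $\Omega$ would be the unique equilibrium $0$, a contradiction. ■

## VI. Illustrative example

We first locate the gap in [1, Lemma 2]. Take two agents joined by an edge of unit weight. On one decision, let their susceptibilities be $A=\mathrm{diag}(1,1/2)$ and their estimates $\hat x=(2,3)$. Then $\langle AL\hat x,\hat x\rangle=-1/2$. The biased Laplacian is therefore not monotone, and hence not cocoercive.

Next, consider the Nash–Cournot game of [1], [3], but let each firm perceive its own diagonal matrix $\Xi_i$ of price slopes:

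$$J_i(x)=x_i^\top Q_ix_i+q_i^\top x_i-(\bar p-\Xi_iCx)^\top C_ix_i .$$

For any diagonal reference matrix $\Xi$, we have $F=\nabla P+E$ with

$$\nabla^2P=\mathrm{diag}(2Q_i+C_i^\top\Xi_iC_i)+C^\top\Xi C,\qquad E(x)=\mathrm{col}\big(C_i^\top(\Xi_i-\Xi)\big)Cx .$$

With three firms, $C_i=I_3$, $Q_i=4I_3$ and all slopes in $[1,3]$, one can take $\eta=9$, $\chi=20/9$ and $\varepsilon=\max_i\|\Xi_i-\Xi\|/3$.

If the firms agree on the slopes, then $\varepsilon=0$, and Theorem 1 gives convergence under every bias in $[\sigma,1]$ for suitably small steps. The same holds under a sufficiently small disagreement. The simulations in [1] use a merely monotone shift of the common-slope game and susceptibilities that can vanish, so they lie outside Theorem 1. They do concern an exact potential game, in which (16) cannot cycle.

## VII. Conclusion

For $N$ agents with scalar decisions and a potential with fixed condition number $\chi>1$, the largest non-potential perturbation that is harmless under all positive susceptibilities is $e^{-\Theta(N)}$ in the worst case. The same law determines how far continuous best-response potentials persist around strongly convex potential games. The cause is a chain of almost lossless amplifiers, each made of a bounded number of agents.

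Two quantitative questions remain open. The first is the exact exponential rate as a function of $\chi$. The second is the margin when the lower bound $\sigma$ is prescribed and $N$ is arbitrary, since our construction uses widely separated speeds.

## References

[1] B. Franci, F. Fabiani, and L. Zino, "Generalized Nash equilibrium problems under partial-decision information with biased agents."

[2] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, pp. 177–211, 2010.

[3] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," *IEEE Trans. Autom. Control*, vol. 65, no. 4, pp. 1584–1597, 2020.

[4] M. Bianchi, G. Belgioioso, and S. Grammatico, "Fast generalized Nash equilibrium seeking under partial-decision information," *Automatica*, vol. 136, p. 110080, 2022.

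[5] V. Amelkin, F. Bullo, and A. K. Singh, "Polar opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5650–5665, 2017.

[6] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981, 2020.

[7] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, pp. 124–143, 1996.

[8] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games Econ. Behav.*, vol. 82, pp. 66–90, 2013.

[9] A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. Appl.*, vol. 14, pp. 140–163, 1954.

[10] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[11] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, pp. 245–255, 1994.

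[12] M. Voorneveld, "Best-response potential games," *Econ. Lett.*, vol. 66, pp. 289–295, 2000.

[13] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Autom. Control*, vol. 31, no. 9, pp. 803–812, 1986.

[14] B. Kirchheim, E. Kopecká, and S. Müller, "Monotone curves," *Math. Ann.*, vol. 351, pp. 81–98, 2011.

[15] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv preprint, 2019.

[16] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, pp. 251–282, 1936.

[17] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, vol. 219, pp. 271–286, 2017.

[18] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Math. Program.*, vol. 184, pp. 383–410, 2020.
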